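# Sharp Generalization Bounds for Selecting Features by their Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

When each feature is described by $k$ meta-features, a set of features can be selected by a random local search in $\mathbb R^k$. Krupka, Navot and Tishby (2008) showed that, in an infinite meta-feature space, $J$ steps of this search add at most $J\ln 2$ to the complexity term of the generalization bound. Recent bounds for comparison-based search are also linear in $J$. We show that with Gaussian steps the correct term is $\Theta(k\ln(1+J/k))$, and that for $J\ge 3k$ it equals

$$(k+1)\ln\frac Jk+\frac k2\ln\min\Big\{k,\ln\frac Jk\Big\}\pm O(k).$$

The algorithm is unchanged, and neither the features nor their quality need to depend continuously on the meta-features. The upper bound holds for all centered log-concave steps, and a bound logarithmic in $J$ holds for Gaussian steps with rounding. We also determine, up to a constant factor, the VC-dimension of joint selection and linear classification for every class of selections. The leading constant is exact when the class is large.

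**Keywords:** feature selection, meta-features, generalization bounds, local search, VC-dimension

## 1. Introduction

A learner that selects features and trains a classifier on the same sample can overfit in both stages. One way to limit the first kind of overfitting is to describe each feature by a few properties, called *meta-features*, and to search over these properties. Krupka, Navot and Tishby (2008) proposed an algorithm of this kind, *Mufasa*. It perturbs its current point in the meta-feature space, generates features from the perturbed point, and moves there if these features are the best seen so far.

Their Theorem 4 bounds the generalization error after $J$ steps. It has the form of a margin bound for a fixed set of features, with the extra complexity term

$$g(J)=\min\big(J\ln2,\ \ln(J|MF|)\big),\tag{1}$$

where $|MF|$ is the number of possible meta-feature values. If even one meta-feature has infinitely many values, the term is $J\ln 2$. The bound then becomes empty once the number of steps is comparable to the number of training instances.

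In this paper we find the correct term. For $J\ge3k$ let

$$G(k,J)=(k+1)\ln\frac Jk+\frac k2\ln\min\Big\{k,\ln\frac Jk\Big\}.$$

We prove that for Gaussian steps in $\mathbb R^k$ the term (1) can be replaced by $G(k,J)+3k$. With four continuous meta-features and $10^4$ steps, this replaces about $6931$ by less than $54$. A matching lower bound shows that the result is optimal up to an additive $O(k)$, so even the iterated logarithm is necessary. For fixed $k$, the leading term $(k+1)\ln J$ is attained when features are compared simply by their training accuracy.

We also sharpen the second result of Krupka et al. (their Theorem 8), which bounds the VC-dimension of joint selection and classification. For linear classifiers and *any* class $\mathcal H_{fs}$ of selections of $n$ features, we show that this dimension is $\Theta(n+\log|\mathcal H_{fs}|)$. It is $(1+o(1))\log|\mathcal H_{fs}|$ when $\log|\mathcal H_{fs}|/n\to\infty$.

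Section 2 fixes the framework. Section 3 proves the generalization bound and Section 4 shows that it is tight. Section 5 treats the VC-dimension, and Section 6 discusses what remains open.

### 1.1 Related Work

The term $J\ln2$ comes from describing a run by its accept/reject decisions. Counting such decisions also underlies lower bounds for comparison-based optimization (Fournier and Teytaud, 2011). Labiad et al. (2025) use this count to derive generalization bounds for many black-box optimizers, including the (1+1) evolution strategy, whose search rule Mufasa shares. Their complexity term is linear in the number of steps. The Ladder of Blum and Hardt (2015) achieves a logarithmic dependence by changing the acceptance rule, at the cost of a cube-root rate. Zrnic and Hardt (2019) achieve it for analysts whose dynamics are contractive, for instance by showing that only the last few rounds matter. Like Blum and Hardt we count the times of accepted steps, and like Zrnic and Hardt we keep only the most recent ones. We need neither a modified rule nor contraction.

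Our starting point is to dominate all possible distributions of the search by one measure. This is a known principle, closely related to max-information (Dwork et al., 2015) and maximal leakage (Esposito et al., 2021). The idea that bounded densities limit the power of adaptivity is central to smoothed online learning (Haghtalab et al., 2021). Using the density of a single step, in that spirit, gives the case $s=1$ of our Lemma 4. It costs about $k\ln(J/\sqrt k)$, which in high dimension can exceed even $J\ln2$. Our contribution is the sharp value of the dominating mass, together with the matching lower bounds.

The complexity term of the classifier itself has been improved in several settings (see, for example, Larsen and Schalburg, 2025; Alon et al., 2026). Our results concern the selection term, and Lemma 2 combines them with any such bound.

For the VC-dimension, the upper bound in Lemma 11 is the standard count for a union of classes. When all subsets of $n$ out of $N$ features are allowed, the order $n\log(eN/n)$ is known (Abramovich and Grinshtein, 2019). What is new in Section 5 is a matching lower bound for every selection class.

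## 2. Framework and Notation

The training set $S$ consists of $m$ independent examples from a distribution $\mathcal D$ on $\mathcal S\times\{\pm1\}$. A feature is a real function on $\mathcal S$, so a list $F$ of $n$ features maps $\mathcal S$ to $\mathbb R^n$. Classifiers come from a class $\mathcal H_c$ of real functions on $\mathbb R^n$ and predict by their sign. We write $er_{\mathcal D}(h,F)$ for the error probability of $h\circ F$. We write $\hat{er}^\gamma_S(h,F)$ for the fraction of training examples $(s,y)$ with $y\,h(F(s))<\gamma$.

All sets and maps are assumed measurable. The letters $c,C$ denote positive universal constants that may change between occurrences. The Euclidean norm is $|\cdot|$, $\log$ has base 2, and $J\ge2$ throughout.

---

**Algorithm 1** Mufasa (Krupka et al., 2008), in our notation

For $j=1,\dots,J$:

1. Set $v_1=u_0$. For $j\ge2$, draw a proposal $v_j$ from a distribution $K(x_{j-1},\cdot)$.
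2. Draw a list of features $F_j$ from a distribution $p(\cdot\mid v_j)$.
3. Compute its quality $q_j$, in any way, using the training set.
4. Accept the step if $j=1$ or $q_j\ge\max_{i<j}q_i$. Set $x_j=v_j$ if it is accepted and $x_j=x_{j-1}$ otherwise.

Return the features of the last accepted step.

---

As in the original analysis, $u_0$, $K$ and $p$ are fixed before the training set is seen. If $u_0$ is random, we condition on it. We consider two kinds of steps in $\mathbb R^k$.

- **Additive steps.** Here $v_j=x_{j-1}+\xi_j$, where the $\xi_j$ are i.i.d. with mean zero and a log-concave density. The main example is a Gaussian with any nonsingular covariance.
- **Rounded Gaussian steps with ratio $\rho$.** Here $v_j=R(x_{j-1}+A_j\xi_j)$, where the $\xi_j$ are independent standard Gaussians and $R$ is a fixed nearest-point map onto a closed set of valid values containing $u_0$. The singular values of the matrix $A_j$ lie in a fixed interval $[\sigma,\rho\sigma]$ with $\sigma>0$. The experiments of Krupka et al. use steps of this kind. We also allow $A_j$ to depend on the past and on the training set, which goes beyond Algorithm 1.

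A *strategy* is any rule that makes the acceptance decisions for $j\ge2$, and chooses the $A_j$ where this is allowed. It may use the proposals drawn so far and private randomness. Once the training set is fixed, Mufasa is a strategy.

**Definition 1** *The effective size $\Lambda$ of the search is the infimum of the total mass of a measure $\mu$ on the meta-feature space such that, for every strategy and every set $B$,*

$$\sum_{j=1}^J\Pr[v_j\in B]\le\mu(B).$$

Taking $B$ to be the whole space shows that $\Lambda\ge J$. Appendix B summarizes the notation.

## 3. Generalization Bounds for Mufasa

We first show that $\Lambda$ plays the role of the number of hypotheses in a union bound. We then estimate it.

**Lemma 2** *Let $E$ be a set of pairs $(S,F)$ such that $\Pr_S[(S,F)\in E]\le\delta$ for every fixed $F$. Then the probability that $(S,F_j)\in E$ for some $j\le J$ is at most $\Lambda\delta$.*

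**Proof** Let $\mu$ be a finite measure as in Definition 1, and put $e(S,v)=\Pr_{F\sim p(\cdot|v)}[(S,F)\in E]$. Given $S$, the probability in question is at most

$$\sum_j\mathbb E[e(S,v_j)\mid S]\le\int e(S,v)\,\mu(dv).$$

The measure $\mu$ does not depend on $S$, and $\mathbb E_S\,e(S,v)\le\delta$ for every $v$. Average over $S$ and take the infimum over $\mu$. ∎

The next lemma restates the two counts of Krupka et al. in these terms.

**Lemma 3** *For every fixed $K$, $\Lambda\le\min(2^{J-1},J|MF|)$.*

**Proof** For the second bound, take $J$ times the counting measure. For the first, generate the proposals from independent random seeds, one per step. For $j\ge2$ and $a\in\{0,1\}^{j-2}$, let $v_{j,a}$ be the $j$th proposal when the decisions at steps $2,\dots,j-1$ are forced to be $a$. Under any strategy, $v_j$ is one of the $v_{j,a}$. Take $\mu$ to be the sum of the laws of all the $v_{j,a}$ and the point mass at $u_0$. Its mass is $1+\sum_{j=2}^J2^{j-2}=2^{J-1}$. ∎

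To do better, we record the times of only the last $s$ steps that lead to a proposal. Their sum has a spread-out density, which hides the fine details of the earlier decisions. The earlier decisions then matter only through the distance they can carry the search.

We use the following estimate, in which $Z$ is a standard normal variable and $\lambda>0$:

$$\int_{\mathbb R^k}e^{-\lambda|y|}\,dy=\frac{k!\,\pi^{k/2}}{\lambda^k\,\Gamma(k/2+1)}=\frac{(2\pi)^{k/2}\,\mathbb E|Z|^k}{\lambda^k}\le\Big(\frac{\sqrt{2\pi k}}{\lambda}\Big)^k.\tag{2}$$

**Lemma 4** *There is a universal constant $\kappa\ge1$ such that, for additive steps, $J\ge k$ and $1\le s\le J-1$,*

$$\Lambda\le\sum_{r=0}^{s-1}\binom{J-1}{r}+\binom{J-1}{s}\Big(\frac{\kappa J}{\sqrt{ks}}\Big)^k.$$

*For Gaussian steps one can take $\kappa=e$.*

**Proof** An invertible affine change of coordinates does not affect $\Lambda$, so assume that $u_0=0$ and that the steps have identity covariance. For $I\subseteq\{2,\dots,J\}$ put $W_I=\sum_{i\in I}\xi_i$.

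Let $I_1=\emptyset$. For $j\ge2$, let $I_j$ consist of $j$ and the accepted steps among $2,\dots,j-1$. Then $v_j=W_{I_j}$. If $|I_j|\ge s$ and $I$ consists of its $s$ largest elements, then $v_j=x_{\min I-1}+W_I$ and $j=\max I$. Therefore every run satisfies

$$\sum_j\mathbf 1[v_j\in B]\le\sum_{|I|<s}\mathbf 1[W_I\in B]+\sum_{|I|=s}\mathbf 1[x_{\min I-1}+W_I\in B].\tag{3}$$

The laws of the $W_I$ do not depend on the strategy, so each term of the first sum contributes mass one.

Now fix $I$ with $|I|=s$, and put $i=\min I$ and $X=x_{i-1}$. The point $X$ is determined before $\xi_i$ is drawn, so it is independent of $W_I$. Hence $X+W_I$ has density $\psi(y)=\mathbb E f_s(y-X)$, where $f_s$ is the density of a sum of $s$ steps. It suffices to bound $\psi$ by a function that does not depend on the strategy and has integral at most $(\kappa J/\sqrt{ks})^k$.

Fix $y\ne0$ and let $w=y/|y|$. Whatever the decisions are,

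$$\langle w,X\rangle\le\sum_{r=2}^{i-1}\langle w,\xi_r\rangle_+,\qquad\text{and}\qquad(i-2)+s\le J.\tag{4}$$

*Gaussian steps.* Let $\lambda=k/J\le1$. Completing the square gives

$$f_s(z)\le(2\pi s)^{-k/2}\exp\big(s\lambda^2/2-\lambda\langle w,z\rangle\big).$$

Moreover,

$$\mathbb Ee^{\lambda Z_+}=\tfrac12+e^{\lambda^2/2}\Pr[Z\le\lambda]\le e^{\lambda^2/2}\big(1+\lambda/\sqrt{2\pi}\big)\le e^\lambda.$$

With (4), these give $\psi(y)\le(2\pi s)^{-k/2}e^{k}e^{-\lambda|y|}$. By (2), the integral of this bound is at most $(eJ/\sqrt{ks})^k$.

*Log-concave steps.* We use three known facts.

- Marginals and convolutions of log-concave densities are log-concave.
- There is a universal $c_0>0$ such that a real log-concave variable $Y$ with mean zero and variance one satisfies $\mathbb Ee^{c_0|Y|}\le e$.
- A log-concave density on $\mathbb R^k$ with identity covariance is at most $C^k$ everywhere.

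The first two are classical. The third is the slicing theorem of Klartag and Lehec (2025), in its equivalent form for densities. See Brazitikos et al. (2014) for the classical facts and for this equivalence.

In particular, $\|f_s\|_\infty\le(C/\sqrt s)^k$. Let $\lambda=c_0k/J$. Jensen's inequality gives $\mathbb Ee^{\lambda|\langle w,\xi_r\rangle|}\le e^{k/J}$, so both $\mathbb Ee^{\lambda\langle w,X\rangle}$ and $\mathbb Ee^{\lambda\langle w,W_I\rangle}$ are at most $e^k$. For any $z$, log-concavity gives

$$e^k\ge2^{-k}\int f_s\Big(\frac{x+z}2\Big)e^{\lambda\langle w,x+z\rangle/2}\,dx\ge2^{-k}\bigg(\frac{f_s(z)e^{\lambda\langle w,z\rangle}}{\|f_s\|_\infty}\bigg)^{1/2}\mathbb Ee^{\lambda\langle w,W_I\rangle/2}.$$

The last expectation is at least one because $W_I$ has mean zero. Thus $f_s(z)\le(C/\sqrt s)^ke^{-\lambda\langle w,z\rangle}$, and so $\psi(y)\le(C/\sqrt s)^ke^{-\lambda|y|}$. Applying (2) finishes the proof. ∎

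Rounding destroys the additive structure, but the argument with $s=1$ survives.

**Lemma 5** *For rounded Gaussian steps with ratio $\rho$, $\Lambda\le J(7\rho J)^k$.*

**Proof** Assume $u_0=0$ and $\sigma=1$, and put $y_j=x_{j-1}+A_j\xi_j$. Since $x_{j-1}$ is a valid value, $|R(y_j)-y_j|\le|x_{j-1}-y_j|$. Hence $|x_j-x_{j-1}|\le2\rho|\xi_j|$. Given the past, the density of $y_j$ at $y$ is at most

$$(2\pi)^{-k/2}e^{-|y-x_{j-1}|^2/(2\rho^2)}\le(2\pi)^{-k/2}\exp\big(\rho^2\lambda^2/2+\lambda|x_{j-1}|-\lambda|y|\big).$$

Gaussian concentration gives $\mathbb Ee^{t|\xi_r|}\le e^{t\sqrt k+t^2/2}$. Choosing $t=2\rho\lambda=\sqrt k/J$, we get

$$e^{\rho^2\lambda^2/2}\,\mathbb Ee^{\lambda|x_{j-1}|}\le e^{J(t\sqrt k+t^2/2)}\le e^{5k/4}.$$

By (2), the law of $y_j$ is dominated by a fixed measure of mass at most $(2e^{5/4}\rho J)^k\le(7\rho J)^k$. Take the image of this measure under $R$, sum over $j=2,\dots,J$, and add the point mass at $u_0$. ∎

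These lemmas lead to our main theorem.

**Theorem 6** *With probability at least $1-\delta$ over $S$ and the randomness of Mufasa, the following holds for every $j\le J$, every $h\in\mathcal H_c$ and every $\gamma\in(0,1]$ for which the fat-shattering dimension $d=fat_{\mathcal H_c}(\gamma/32)$ is at most $m$:*

$$er_{\mathcal D}(h,F_j)\le\hat{er}^\gamma_S(h,F_j)+\sqrt{\frac2m\Big(d\ln\Big(\frac{34em}d\Big)\log(578m)+\ln\frac8{\gamma\delta}+g\Big)},\tag{5}$$

*where $g=\ln\Lambda$. This term has the following bounds.*

- *(a) For every fixed $K$, $g\le\min\big((J-1)\ln2,\ \ln(J|MF|)\big)$.*
- *(b) For additive steps, $g\le Ck\ln(1+J/k)$. If $J\ge3k$, then $g\le G(k,J)+Ck$, and for Gaussian steps*
$$g\le(k+1)\ln\frac Jk+\frac k2\ln\min\Big\{k,\ln\frac Jk\Big\}+3k.$$
- *(c) For rounded Gaussian steps with ratio $\rho$, $g\le(k+1)\ln J+k\ln(7\rho)$.*

To make the comparison with (1) direct, we have used the same bound for fixed features as Krupka et al.

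**Theorem 7 (Bartlett, 1998)** *For a fixed $F$ in place of $F_j$, with probability at least $1-\delta$ over $S$, inequality (5) holds with $g=0$ for all $h$ and $\gamma$ as above.*

**Proof (of Theorem 6)** Apply Theorem 7 with $\delta/\Lambda$ in place of $\delta$, and then Lemma 2. This gives (5). Parts (a) and (c) are Lemmas 3 and 5.

For (b), suppose first that $J\ge3k$. Put $L=\ln(J/k)>1$ and $s=\lceil k/L\rceil$. Then $1\le s\le k$ and $k/s\le\min\{k,L\}$. The binomial coefficients in Lemma 4 sum to at most $(eJ/s)^s$, and $\kappa J\ge\sqrt{ks}$. Hence

$$\ln\Lambda\le s\ln\frac{eJ}s+kL+\frac k2\ln\frac ks+k\ln\kappa.$$

The first term equals $sL+s\ln(ek/s)$, which is at most $(k+L)+k$. Thus $\ln\Lambda\le G(k,J)+(2+\ln\kappa)k$. This gives the refined bounds, and it is at most $CkL$.

If $J<3k$, part (a) gives $g\le J\le4k\ln(1+J/k)$. ∎

## 4. Tightness of the Bounds

In this section the steps are additive standard Gaussians and $u_0=0$. Any other nonsingular Gaussian reduces to this case by a change of coordinates.

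We show that the training set can steer the search into any one of about $\Lambda$ regions. The first lemma measures how accurately the search can be steered. Its proof is a progress estimate of the kind commonly used for evolution strategies on the sphere function (see, for example, Akimoto et al., 2018).

**Lemma 8** *Let $J\ge10^8k$, $\ell=\min\{k,\ln(J/k)\}$ and $|\theta|\le J/15000$. If $q_j=-|v_j-\theta|$, then with probability at least $0.97$,*

$$|x_J-\theta|\le r:=8e^{18}\,k\,\ell^{-1/2}J^{-1/k}.$$

**Proof** The distance $\Delta$ from the current point to $\theta$ never increases. Suppose that $1\le a\le\sqrt k$ and $\Delta\ge4k/a$, so that also $\Delta\ge a+1$. Let $\varphi$ be the standard normal density. With probability at least $\varphi(a+1)/2$, the component of the step toward $\theta$ lies in $[a,a+1]$ and the orthogonal component has squared length at most $2k$. The new squared distance is then at most

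$$(\Delta-a)^2+2k\le\Delta^2-\Delta a/2\le(\Delta-a/4)^2.$$

We let the search run indefinitely and bound the expected duration of three phases.

*Phase 1.* Take $a=1$. The expected number of proposals needed to reach $\Delta\le4k$ is at most $8|\theta|/\varphi(2)\le J/100$.

*Phase 2.* Take $a^2=\min\{k,\frac14\ln(J/k)\}$. At most $16k$ successful steps are needed to reach $\Delta\le4k/a\le8k/\sqrt\ell$. A step succeeds with probability at least $e^{-2a^2}/6\ge\sqrt{k/J}/6$. The expected duration is therefore at most $96\sqrt{kJ}\le J/100$. If $\ln J<18k$, we now have $\Delta\le r$.

*Phase 3.* If $\ln J\ge18k$, then $a^2=\ell=k$ and $\Delta\le4\sqrt k$. Put $r'=e^{18}\sqrt k\,J^{-1/k}$, which is at most $\min\{r,\sqrt k\}$. The ball of radius $r'$ about $\theta$ contains a cube of side $2r'/\sqrt k$, and it lies within distance $5\sqrt k$ of the current point. Each proposal hits it with probability at least

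$$(2r'/\sqrt k)^k(2\pi)^{-k/2}e^{-25k/2}\ge100/J.$$

So this phase also has expected duration at most $J/100$.

By Markov's inequality, the probability that the phases need $J$ or more proposals in total is at most $0.03$. ∎

**Theorem 9** *For all $k$ and $J$ there is a positive integer $M$ with*

$$\ln M\ge ck\ln(1+J/k)-C,\qquad\text{and}\qquad\ln M\ge G(k,J)-Ck\ \text{ if }J\ge3k,$$

*such that $\Lambda\ge0.97M$ and the following holds. For every $\epsilon\in(0,1)$ there are a learning problem with $n=1$ and a single classifier, and a quality measure, with two properties.*

- *Every feature has error probability $\epsilon$.*
- *For every $m$, with probability at least $0.97$, the number of training errors of the returned feature equals the minimum of $M$ independent $\mathrm{Binomial}(m,\epsilon)$ variables. All its correct predictions have margin at least one.*

**Proof** We first construct $M$ disjoint regions $T_\theta\subseteq\mathbb R^k$ and functions $q_\theta$ such that the search with $q_j=q_\theta(v_j)$ ends in $T_\theta$ with probability at least $0.97$. We give two constructions and keep the larger.

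*Balls.* Let $J\ge10^8k$. In the ball of radius $J/15000$, take a maximal set of points $\theta$ at mutual distances greater than $2r$. Let $T_\theta$ be the ball of radius $r$ about $\theta$, and let $q_\theta(v)=-|v-\theta|$. Lemma 8 gives the required probability. Comparing volumes gives $M\ge(J/(30000r))^k$, so $\ln M\ge G(k,J)-Ck$. For $3k\le J<10^8k$ this inequality already holds with $M=1$.

*Cones.* By Hoeffding's inequality for random sign vectors, there are $\lfloor e^{k/16}\rfloor$ unit vectors with pairwise inner products at most $1/2$. Keep $M$ of them. Let $q_\theta(v)=\langle\theta,v\rangle$, and let $T_\theta$ be the set where $q_\theta$ exceeds every other $q_{\theta'}$. Under $q_\theta$,

$$\langle\theta-\theta',x_J\rangle=\sum_{j=2}^J\langle\theta-\theta',\xi_j\rangle\,\mathbf 1[\langle\theta,\xi_j\rangle\ge0].$$

The summands are i.i.d. with mean $(1-\langle\theta,\theta'\rangle)/\sqrt{2\pi}\ge0.19$. Each is dominated in absolute value by a centered Gaussian of variance at most 4. The sum is therefore nonpositive with probability at most $e^{-cJ}$. A union bound over $\theta'$ allows $\ln M\ge c\min\{J,k\}-C$.

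The balls give $\ln M\ge ck\ln(1+J/k)-C$ when $J/k$ exceeds a large constant, and the cones give it otherwise. Any measure in Definition 1 has mass at least $0.97$ on each region, so $\Lambda\ge0.97M$.

We now build the learning problem. The label $y$ is uniform. An instance consists of $M$ signs $z_\theta$, each of which independently equals $-y$ with probability $\epsilon$. A point $v\in T_\theta$ generates the feature $\alpha(v)z_\theta$. Here $\alpha:\mathbb R^k\to[1,2]$ is a Borel injection, which ensures that the feature determines $v$. Points outside the regions use an arbitrary fixed $\theta$. The classifier is the identity.

The quality measure finds an index $\theta^*$ whose sign has the fewest training errors, and returns $q_{\theta^*}(v)$. For every training set, the search ends in $T_{\theta^*}$ with probability at least $0.97$. ∎

Together with Theorem 6 and $\Lambda\ge J$, this proves that for Gaussian steps

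$$\ln\Lambda=\Theta\big(k\ln(1+J/k)\big),\qquad\text{and}\qquad|\ln\Lambda-G(k,J)|\le Ck\ \text{ for }J\ge3k.$$

Two choices of $\epsilon$ show that this quantity measures actual overfitting.

1. Let $\epsilon=1/2$, $M\ge C$ and $m\ge\ln M$. By the standard lower bound on binomial tails, the error exceeds the training error by $c\sqrt{(\ln M)/m}$ with probability at least $0.9$. So a term of order $\sqrt{g/m}$ is needed in (5).
2. Let $M>3$ and $(1-\epsilon)^m=3/M$. With probability at least $0.9$, the returned feature makes no training errors, although $-m\ln(1-er_{\mathcal D})=\ln(M/3)$. Conversely, for a single classifier, Lemma 2 shows that with probability at least $1-\delta$, zero training error implies $-m\ln(1-er_{\mathcal D})\le\ln(\Lambda/\delta)$. For fixed $\delta$ and $J\ge3k$, both sides are $G(k,J)\pm O(k)$, at every sample size.

Theorem 6, like the original bound, covers every quality measure, and the measure in Theorem 9 was designed to overfit. For fixed $k$, the leading term is also attained by the most ordinary measure.

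**Theorem 10** *Fix $k\ge1$ and $\eta\in(0,1)$. For every sufficiently large $J$, and every $m$ sufficiently large in terms of $J$, there is a learning problem with $n=1$ and a single classifier such that the following holds. If quality is training accuracy, then with probability at least $1-\eta$ the error of the returned feature exceeds its training error by at least*

$$(1-\eta)\sqrt{\frac{(k+1)\ln J}{2m}}.$$

Appendix A contains the proof. The constant is optimal. Indeed, Lemma 2 and Hoeffding's inequality bound the same gap by $\sqrt{\ln(\Lambda/\delta)/(2m)}$, and $\ln\Lambda\le(k+1)\ln J+3k$.

## 5. The VC-dimension of Joint Selection and Classification

We now leave the search algorithm aside. Instances are points of $\mathbb R^N$ and features are coordinates. Let $\mathcal H_{fs}$ be a nonempty family of $n$-element sets of features, and put $b=\log|\mathcal H_{fs}|$. The joint class $\mathcal H_{fs}\times\mathcal H_c$ applies a classifier from $\mathcal H_c$ to a selection from $\mathcal H_{fs}$.

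Krupka et al. bound its VC-dimension by $(d_c+b+1)\log d_c$, where $d_c\ge11$ is the VC-dimension of $\mathcal H_c$. Their Theorem 8 follows by substituting $b\le d_s\log(eN/d_s)$, where $d_s$ is the VC-dimension of the selection rules on the meta-feature space. We begin with the standard sharper count.

**Lemma 11** *If $d_c\ge1$, then $\text{VC-dim}(\mathcal H_{fs}\times\mathcal H_c)\le b+d_c\log(1+b/d_c)+4d_c$.*

**Proof** If $m\ge d_c$ points are shattered, Sauer's lemma gives $2^m\le2^b(em/d_c)^{d_c}$. With $x=m/d_c$ and $y=b/d_c$, this reads $x-\log(ex)\le y$. The left side increases for $x\ge2$. At $x_0=y+\log(1+y)+4\le4(1+y)$, it exceeds $y$ by $\log\big(16(1+y)/(ex_0)\big)>0$. Hence $x<x_0$. ∎

One might expect a family with heavily overlapping selections to have a much smaller dimension. The next two lemmas rule this out for linear classifiers. The first uses geometrically growing weights, as in the usual representation of decision lists by threshold functions.

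**Lemma 12** *Let $z_1,\dots,z_N\in\{\pm1\}^m$. There are $m$ points in $\mathbb R^N$ with the following property. Suppose that $j_1<\dots<j_r$ and that $I_1,\dots,I_r$ are consecutive nonempty intervals that partition $\{1,\dots,m\}$. Then the labeling that agrees with $z_{j_i}$ on each $I_i$ is realized by a linear classifier using only the features $j_1,\dots,j_r$.*

**Proof** Let feature $j$ of point $t$ have the value $z_j(t)4^{2jt}$. Put $t_i=\max I_i$. Give feature $j_i$ the weight $4^{-c_i}$, where $c_1=0$ and $c_{i+1}-c_i=(j_{i+1}-j_i)(2t_i+1)$. At point $t$, the $i$th term has magnitude $4^{e_i(t)}$, where

$$e_{i+1}(t)-e_i(t)=(j_{i+1}-j_i)(2t-2t_i-1).$$

This difference is at least $1$ for $t>t_i$ and at most $-1$ for $t\le t_i$. So for $t\in I_i$, the other terms together have at most $2\sum_{l\ge1}4^{-l}=2/3$ of the magnitude of the $i$th. The sign of the sum is therefore $z_{j_i}(t)$. ∎

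The second lemma is a random coding argument.

**Lemma 13** *Suppose that $m=\lceil b-n\log(1+b/n)-3n\rceil\ge1$. There are $z_1,\dots,z_N\in\{\pm1\}^m$ such that every labeling of $\{1,\dots,m\}$ has the form in Lemma 12, with $j_1,\dots,j_r$ contained in one member of $\mathcal H_{fs}$.*

**Proof** Put $B=2(1+b/n)$, and let the $z_j$ be independent infinite strings of uniform signs. Fix a labeling, and extend it by $+1$ beyond position $m$. We maintain a family $\mathcal G$, initially $\mathcal H_{fs}$, and a number $t$ of matched positions, initially $0$.

For $j=1,\dots,N$, let $p$ be the fraction of the sets in $\mathcal G$ that contain $j$. Skip $j$ if $p=0$. Otherwise put $a=\max\{0,\lfloor\log(1/(Bp))\rfloor\}$, and test whether $z_j$ agrees with the labeling at positions $t+1,\dots,t+a$.

- On success, keep the sets that contain $j$ and add $a$ to $t$. This multiplies $2^t|\mathcal G|$ by $p2^a\ge1/(2B)$.
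- On failure, keep the sets that omit $j$. This multiplies $2^t|\mathcal G|$ by $1-p$.

Failure requires $a\ge1$, and hence $p<1$, so $\mathcal G$ is never empty. At the end it contains a single set, whose elements are the successful indices. There are thus exactly $n$ successes. If $\Pi$ is the product of the factors $1-p$ over the failures, the final $t$ satisfies

$$2^t\ge2^b(2B)^{-n}\,\Pi.\tag{6}$$

Each string is examined only once. Given the past, a test therefore fails with probability $f=1-2^{-a}$. If $f>0$, then $f\le1-Bp\le(1-p)^B$. Consider a process that starts at $1$, is halved at each success, and is multiplied by $(1-p)^{-B/2}$ at each failure. Its expected multiplier is at most $(1-f)/2+\sqrt f\le1$. Hence $\mathbb E\,\Pi^{-B/2}\le2^n$, and Markov's inequality gives

$$\Pr[\Pi<2^{-n}]<2^{n-nB/2}=2^{-b}\le2^{-m}.$$

So some choice of the strings gives $\Pi\ge2^{-n}$ for all $2^m$ labelings. For this choice, (6) gives $t\ge b-n\log(1+b/n)-3n$. Since $t$ is an integer, $t\ge m$. Truncate the strings and the matched intervals at $m$, and discard the empty intervals. ∎

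Lemmas 11 to 13 prove the two inequalities in the following theorem. Its last sentence also uses the fact that a single selection already shatters $n+1$ points.

**Theorem 14** *Let $\mathcal H_c$ be the class of linear classifiers with a bias term on $\mathbb R^n$. For every selection class $\mathcal H_{fs}$, with $b=\log|\mathcal H_{fs}|$,*

$$b-n\log\Big(1+\frac bn\Big)-3n\ \le\ \text{VC-dim}(\mathcal H_{fs}\times\mathcal H_c)\ \le\ b+(n+1)\log\Big(1+\frac b{n+1}\Big)+4(n+1).$$

*In particular, the dimension is always $\Theta(n+b)$, and it is $(1+o(1))b$ as $b/n\to\infty$.*

We illustrate the theorem on three selection classes.

1. If every selection is allowed and $N/n\to\infty$, the dimension is $(1+o(1))\,n\log(N/n)$.

2. Fix $n\ge d_s\ge1$ and let $N\to\infty$. The largest joint dimension over selection rules of VC-dimension $d_s$ is $d_s\log N\pm O(\log\log N)$. The upper bound on $b$ is Sauer's lemma. For the lower bound, fix $n-d_s$ features and choose the other $d_s$ freely.

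3. Suppose that features are selected by halfspaces in $\mathbb R^k$, with $k\ge2$ and $n\ge\lfloor k/2\rfloor$ fixed. The largest joint dimension over all placements of the meta-features is
$$\lfloor k/2\rfloor\log N\pm O(\log\log N).$$
In the bound of Krupka et al., the coefficient of $\log N$ is $(k+1)\log(n+1)$.

   For the upper bound, halfspaces cut off $O(N^{\lfloor k/2\rfloor}n^{\lceil k/2\rceil})$ subsets of size at most $n$ from $N$ points in general position (Clarkson and Shor, 1989). A sufficiently small perturbation into general position destroys none of these subsets. For the lower bound, give feature $j$ the meta-features $(j,j^2,\dots,j^k)$. Any union of $\lfloor k/2\rfloor$ intervals of indices is the positive set of a polynomial of degree at most $k$, and $\Omega(N^{\lfloor k/2\rfloor})$ such unions have size $n$.

## 6. Summary and Discussion

We have determined the statistical price of a Gaussian search over $k$ meta-features up to an additive $O(k)$. It is linear in the number of steps until that number reaches about $k$, and logarithmic afterwards. Thus the logarithmic dependence that Krupka et al. proved for finite meta-feature spaces also holds for continuous ones. It comes from the randomness of the steps and needs no smoothness of the features. For joint selection and linear classification, the number of allowed selections determines the VC-dimension up to a constant factor, whatever their structure.

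Several questions remain open. Our lower bounds concern Gaussian steps without rounding, and particular sets of valid values may allow smaller bounds. We do not know whether the iterated logarithm in $G(k,J)$ is needed when quality is training accuracy. Finally, adapting the step size adds $k\ln\rho$ to our bound, so it offers no gain when the step size may shrink exponentially in $J$.

## Appendix A. A Proof for Theorem 10

We construct a tree of depth $k+1$ in which the search finds, at every level, a child that is lucky on the training set. The first $k$ choices are stored in the coordinates of the current point, and the last is made by the random generation of features.

Fix a small $\epsilon\in(0,1/4)$, and put $t=\sqrt{2(1-\epsilon)\ln J}$ and $D=\lceil(\ln J)^{2/3}\rceil$. Asymptotic notation refers to $J\to\infty$, and $c_k>0$ depends only on $k$.

**The features.** A node of depth $i\in\{0,\dots,k+1\}$ is a sequence $w=(a_1,\dots,a_i)$ with entries in $\{1,\dots,J^3\}$. Its prefix of length $r$ is $w|r$. Nodes of depth $k+1$ are leaves. For $i<k$, let $T_w$ be the tube of points $u$ with

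$$|u_r-Da_r|\le1\ \ (r\le i),\qquad u_{i+1}\ge-1,\qquad|u_r|\le1\ \ (r>i+1).$$

The height of $u$ in this tube is $\min\{\lfloor u_{i+1}\rfloor,DJ\}$. For $i\ge k$, let $T_w$ be the box $|u_r-Da_r|\le1$ $(r\le k)$, with all heights zero.

Features are indexed by pairs $(w,l)$ of a node and a height. To generate a feature at $u$, choose a depth uniformly. Then choose uniformly a node $w$ of that depth with $u\in T_w$, and use the height of $u$ in $T_w$. If there is no such node, generate a feature that is always wrong. At the origin itself, always use the root.

**The distribution.** The label is $+1$ and the classifier is the identity. An instance consists of a uniform $I\in\{1,\dots,k+1\}$, a uniform $V\in[0,1]$, and a uniform sign $z_w$ for each node, all independent. For $w$ of depth $i$, the feature $(w,l)$ equals $z_{w|I}$ if $I\le i$ and $z_{\rm root}$ otherwise. The only exception is that it equals $-1$ when

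$$V<\frac{it+\tau(DJ-l)}{\sqrt{(k+1)m}},$$

where $\tau>0$ is a small parameter.

Fix $J$ and $\tau$, and let $m\to\infty$. There are finitely many features. By the central limit theorem, their sums over the training set, multiplied by $\sqrt{(k+1)/m}$, converge jointly in law to

$$\mathrm{score}(w)+\tau l+\Big(\sum_{r=1}^{k+1}Y_r-\tau DJ\Big),\qquad\text{where}\quad\mathrm{score}(w)=\sum_{r=1}^i(Z_{w|r}-Y_r-t).$$

The $Z$'s and $Y$'s are independent standard normals. The variable $Z_{w|r}$ comes from $z_{w|r}\mathbf 1[I=r]$, and $Y_r$ comes from $z_{\rm root}\mathbf 1[I=r]$. The exception involving $V$ shifts the means and contributes vanishing variance. Jointly with this convergence, for every leaf,

$$2\sqrt{(k+1)m}\,\big(\text{error}-\text{training error}\big)\ \longrightarrow\ \sum_{r=1}^{k+1}Z_{w|r}.\tag{7}$$

The run depends on the training set only through the ranking of the features, and distinct nodes almost surely have distinct scores. Take $\tau$ small and then $m$ large. With an arbitrarily small loss of probability, we may then analyze the *limit model*, in which features are ranked first by score and then by height, and the always-wrong feature comes last.

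**The search in the limit model.** We make three reductions, each of which changes probabilities by $o(1)$.

- Since $D^2/\ln J\to\infty$, we condition every step to have all coordinates smaller than $D-2$ in absolute value.
- With probability $1-o(1)$ no leaf is proposed twice, so we give every proposed leaf a fresh variable $Z$.
- We fix values of the $Y_r$ with $|Y_r|\le(\ln J)^{1/4}$.

By the Gaussian tail estimates, a child outscores its parent with probability $J^{-1+\epsilon+o(1)}$, independently across children. A leaf outscores its grandparent with probability $J^{-2+2\epsilon+o(1)}$.

Suppose the search has descended one level at a time to a node $w$ of depth $i\le k$. By the spacing of the tubes, it can propose only the following nodes: ancestors of $w$, $w$ itself, children of $w$, and, if $i=k-1$, leaves below $w$. The ancestors have lower scores and are rejected. The variables $Z$ of the children have not influenced the run so far. This follows from the same spacing when $i<k$, and from the second reduction when $i=k$.

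We claim that with probability $1-o(1)$ the search moves to a child within $J'=\lfloor(J-1)/(k+1)\rfloor$ proposals. Consider an auxiliary walk of length $J'$ that uses the same randomness but rejects all proper descendants of $w$. It is independent of their variables $Z$. It agrees with the search until a descendant that outscores $w$ is proposed.

We first show that this walk proposes $J^{1-o(1)}$ distinct children with probability $1-o(1)$. If $i=k$, each proposal is a child with probability at least $c_k$, which suffices.

Now let $i<k$, and let $u$ be the current point. Heights never decrease, so every child $(w,a)$ proposed so far has $Da<u_{i+1}+D$. The child with $Da\in[u_{i+1}+D,\ u_{i+1}+2D)$ is therefore new. From any point of $T_w$, with probability at least $c_k$, the proposal stays in $T_w$, advances coordinate $i+1$ by an amount in $[1,2]$, and generates the node $w$. Such a proposal is accepted. Once this coordinate is within $3$ of $Da$, the new child is proposed with probability at least $c_k$. So, given the past, each block of $2D$ proposals contains a new child with probability at least $c_k^{2D}=J^{-o(1)}$. Comparison with a binomial variable gives the stated number of children.

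With probability $1-o(1)$, one of these children outscores $w$. When $i=k-1$, the probability that some leaf proposed by the auxiliary walk outscores $w$ is at most $J\cdot J^{-2+2\epsilon+o(1)}=o(1)$. This proves the claim.

Applying the claim $k+1$ times, the search reaches a leaf of positive score with probability $1-o(1)$. After that it can accept only sibling leaves of higher score. The returned leaf therefore satisfies $\sum_rZ_{w|r}\ge(1-o(1))(k+1)t$. By (7), its error exceeds its training error by at least

$$(1-o(1))\sqrt{\frac{(1-\epsilon)(k+1)\ln J}{2m}}.$$

Taking $\epsilon$ small in terms of $\eta$ completes the proof. ∎

## Appendix B. Notation Table

| Notation | Short description | Sections |
|---|---|---|
| $N,\ n,\ k$ | numbers of features, selected features and meta-features | 2, 5 |
| $m,\ J$ | numbers of instances and search steps | 2 |
| $v_j,\ x_j,\ F_j$ | proposal, current point and generated features at step $j$ | 2–4 |
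| $\rho$ | ratio of the largest allowed step scale to the smallest | 2, 3 |
| $\Lambda,\ g$ | effective size of the search and its natural logarithm | 2–4 |
| $G(k,J)$ | $(k+1)\ln(J/k)+\frac k2\ln\min\{k,\ln(J/k)\}$ | 1, 3, 4 |
| $\mathcal H_c,\ \mathcal H_{fs}$ | classes of classifiers and of selections | 2, 5 |
| $d_c,\ d_s$ | VC-dimensions of the classifiers and the selection rules | 5 |
| $b$ | base 2 logarithm of the number of selections | 5 |

## References

- F. Abramovich and V. Grinshtein. High-dimensional classification by sparse logistic regression. *IEEE Transactions on Information Theory*, 2019.
- Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In *GECCO*, 2018.
- N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
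- P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 1998.
- A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. In *ICML*, 2015.
- S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.
- K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.
- A. R. Esposito, M. Gastpar, and I. Issa. Generalization error bounds via Rényi-, f-divergences and maximal leakage. *IEEE Transactions on Information Theory*, 2021.
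- H. Fournier and O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica*, 2011.
- N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. In *FOCS*, 2021.
- B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 2025.
- E. Krupka, A. Navot, and N. Tishby. Learning to select features using their properties. *Journal of Machine Learning Research*, 2008.
- I. Labiad et al. Tuning without peeking: provable generalization bounds and robust LLM post-training. arXiv:2507.01752, 2025.
- K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
- T. Zrnic and M. Hardt. Natural analysts in adaptive data analysis. In *ICML*, 2019.
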